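# Selection strength sets the price of conjoining uncooperative societies

Claude

*Autonomous unpublished manuscript*

**Abstract. Linking groups that inhibit cooperation can produce a network that promotes it. This has been calculated for particular topologies in the limit of vanishing selection. Here we treat arbitrary groups at non-vanishing selection strength. We consider the donation game with averaged payoffs and death-birth updating, any benefit-to-cost ratio above 2, and any selection strength δ below a constant that depends only on that ratio. Every sufficiently large society with W links and m groups can be made to favor cooperation by adding broker nodes and O(m + δW + W^{3/4} log^{1/4} W) links. For fixed δ, a single cooperator then takes over with probability bounded away from zero, and a single defector with exponentially small probability. Conversely, on regular expanders whose fixed degree exceeds the benefit-to-cost ratio, no scheme works at all strengths up to δ with fewer than order δW + W^{3/4} new links. The worst-case price of cooperation is thus determined up to a constant factor at fixed selection strength, and up to a factor log^{1/4} W in the weak-selection limit.**

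## 1. Introduction

Whether costly helping can spread depends on who interacts with whom [1,2]. Fotouhi, Momeni, Allen and Nowak [3] found that groups which inhibit cooperation separately often promote it once a few links and brokers join them. They computed this effect for cliques, stars, rich clubs and bipartite graphs, and observed it numerically in random and empirical networks. They proposed it as a recipe for building cooperative societies.

Three questions decide how general the recipe is. Does it apply to every collection of groups? Does it survive when selection is not infinitesimal? How many new links does it take? We answer these questions with upper and lower bounds that nearly match.

The closest earlier results are of three kinds. Allen et al. [4] derived the weak-selection threshold of any given graph and gave examples of graph surgery, and Meng and Masuda [5] estimated the effect of changing one link. Svoboda and Chatterjee [6] built special graphs on which cooperators take over under strong selection, in a different model of spatial games. Chowdhury [7] obtained cooperation under weak selection and Birth-death updating by reweighting links. In our problem the society is given, its links can be neither removed nor reweighted, and the selection strength need not shrink as it grows.

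We use the model of [3]. Each node of a finite, simple, connected graph is a cooperator or a defector. The cost of cooperation is 1 and the benefit is $b$. The payoff of a node is $b$ times the fraction of its neighbors who cooperate, minus 1 if it cooperates itself. A randomly chosen node copies a neighbor, selected with probability proportional to $1+\delta\times\text{payoff}$.

Let $\rho_{\rm C}$ and $\rho_{\rm D}$ be the fixation probabilities of a single cooperator and a single defector, placed uniformly on the $N$ nodes. Both equal $1/N$ at $\delta=0$. We write $b^*$ for the critical benefit-to-cost ratio in the limit $\delta\to0$.

A *society* is a simple graph without isolated nodes. Its nodes are *members*, its $m$ components are *groups*, and it has $W$ links. A *conjoining* is any connected simple graph that contains it. The added nodes are *brokers*. We measure a conjoining by its number of new links, which is at least its number of brokers. The main text states the results, and the Supplementary Information (SI) proves them.

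## 2. Arbitrary societies

**Theorem 1.** *For every $b>2$ there are $\delta_0,c,C>0$ with the following property. Let $0<\bar\delta\le\delta_0$. Every society with $W\ge C$ links and $m$ groups has a conjoining with at most*
$$C\left(m+\bar\delta W+W^{3/4}\log^{1/4}W\right)$$
*new links on which $0<b^*<b$ and*
$$\rho_{\rm C}>1/N>\rho_{\rm D}\qquad\text{for every }\delta\in(0,\bar\delta].$$
*If also $\bar\delta\ge(\log W/W)^{1/4}$, then at $\delta=\bar\delta$ we have $\rho_{\rm C}\ge c\delta^2$ and $\rho_{\rm D}\le e^{-c\delta^2W}$.*

Nothing is assumed about the degrees, sizes or internal structure of the groups. The conjoining has one central broker, the *hub*, attached to selected *gate* members. A chain of brokers, the *tail*, hangs from the hub.

The tail shelters cooperation, because cooperators advance along a chain when $b>2$ [8]. From there they repeatedly capture the hub, and the hub has a chance to convert the whole society. A central structure that controls the population also appears in the rich clubs of [3] and in the amplifiers of constant selection of [9].

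The main difficulty is to choose the gates. A hub attached to a fraction of order $\delta$ of the society must overcome selection of strength $\delta$ everywhere, including regions that a random walk leaves very slowly. In such regions lineages coalesce quickly, which weakens selection by a compensating amount. We first find fractional links that balance these two effects exactly. We then round them to whole links by spectral sparsification [10,11].

## 3. Well-connected communities

A group is a *$\gamma$-expander* if every real function $f$ on it, with mean $\bar f$, satisfies
$$\sum_{\text{links }uv}(f_u-f_v)^2\ge\gamma\sum_v(f_v-\bar f)^2 .$$
For fixed $d\ge3$, almost all large $d$-regular graphs are $\gamma$-expanders for some $\gamma(d)>0$.

**Theorem 2.** *Fix $b>2$, $d>b$, $\gamma>0$ and $m\ge1$. There are $c,\delta_0>0$ such that the following holds for all large $n$. Let the society consist of $m$ groups, each a $d$-regular $\gamma$-expander on $n$ members.*

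*(a) If $n^{-1/2}\le\delta\le\delta_0$, every conjoining with at most $c\delta W$ new links has $\rho_{\rm C}\le e^{-c\delta W}\rho_{\rm D}$.*

*(b) If $m=1$, every conjoining with at most $cW^{3/4}$ new links has $\rho_{\rm C}<\rho_{\rm D}$ for all sufficiently small $\delta>0$.*

Consider one such expander and a small $\bar\delta$. By the two theorems, the least number of new links that gives $\rho_{\rm C}>\rho_{\rm D}$ throughout $(0,\bar\delta]$ lies between
$$c\left(\bar\delta W+W^{3/4}\right)\quad\text{and}\quad C\left(\bar\delta W+W^{3/4}\log^{1/4}W\right).$$

The exponent $3/4$ has a simple explanation. Weak selection weighs each link by the meeting time of the lineages at its ends. A hub with $E$ links cuts this time to about $(W/E)^2$, so the society has total weight about $W^3/E^2$. A tail with $E$ links has weight about $E^2$. The two balance at $E=W^{3/4}$.

## 4. Discussion

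For $b>2$ and small selection strength, conjoining can rescue every large society. In the weak-selection limit, a vanishing fraction of new links is enough whenever $m=o(W)$. At fixed selection strength this fails: for a fixed number of equal expanders as in Theorem 2, the required fraction is of order exactly $\delta$.

The bounds are worst-case, and particular societies can be much cheaper, as the stars of [3] show. We count links, so for dense groups our construction may use more brokers than there are members. Our lower bound on $\rho_{\rm C}$ at fixed $\delta$ comes from cooperators that arise among the brokers. Open questions include the factor $\log^{1/4}W$, ratios $b\le2$, and selection stronger than $\delta_0$.

## 5. Methods

Each node updates at rate 1, which does not affect fixation probabilities. Let $\mathcal L$ be the generator. Let $s_x$ indicate that $x$ cooperates, let $k_x$ be its degree in the conjoining, and put
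$$V=\sum_xk_x,\qquad M=\sum_xk_xs_x.$$
A link is *discordant* if its ends have different strategies. There are $D$ such links, $D_x$ of them at $x$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the fixed parameters of the theorem being proved.

Put $\eta=2(b+1)\delta$, and assume $\eta\le1/2$. Node $x$ copies any given neighbor at a rate between $(1-\eta)/k_x$ and $(1+\eta)/k_x$. Its switching rate $r_x$ therefore satisfies
$$|k_xr_x-D_x|\le\eta D_x. \tag{1}$$
Also, $\mathcal LM$ is a sum over discordant links of terms of size at most $2\eta$.

Consider a walker that crosses each link at $x$ at rate $1/k_x$. Let $q_t(x,y)$ be its transition probability divided by $k_y$, and let $\mathcal E(f)=\sum_{\text{links}}(f_x-f_y)^2$. The spectral decomposition [12] shows that $q_t(x,x)$ is nonincreasing and that
$$\sum_yk_yq_t(x,y)^2=q_{2t}(x,x),\quad \mathcal E(q_t(x,\cdot))\le\frac{q_t(x,x)}t,\quad \int_0^\infty\!\mathcal E(q_t(x,\cdot))\,dt\le\frac1{2k_x}. \tag{2}$$

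Besides standard facts on reversible chains [12], we use two published results.

**Weak selection [4].** Let $t_{xy}$ be the mean meeting time of two independent walkers. Put $t_x=\frac12+\frac1{k_x}\sum_{y\sim x}t_{xy}$ and $p_x=\frac1{k_x}\sum_{y\sim x}1/k_y$. At $\delta=0$, the derivatives of $\rho_{\rm C}$ and $-\rho_{\rm D}$ are the same positive multiple of
$$b\Big(\sum_xk_xt_xp_x-V\Big)-\Big(\sum_xk_xt_x-V\Big). \tag{3}$$
The root of this expression in $b$ is $b^*$.

**Sparsification [11].** For a real matrix $B$ and $r\ge1$, there is a diagonal matrix $\Pi$ with $O(r)$ nonzero entries such that
$$\|B^{\top}\Pi^2B-B^{\top}B\|\le\tfrac14\left(\|B\|^2+\|B\|_F^2/r\right). \tag{4}$$

# Supplementary Information

Sections S1–S4 prove Theorem 1, and Sections S5–S6 prove Theorem 2. In S1–S4 we choose a large constant $K$, then a small constant $\varepsilon$, and then take $\delta_0\le\varepsilon$ small and $W$ large. The constants $c,C$ in the estimates do not depend on $K$ or $\varepsilon$. Set
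$$\lambda=\left\lfloor\min\{\varepsilon/\bar\delta,\ (\varepsilon W/\log W)^{1/4}\}\right\rfloor\ge1,\qquad L=\lceil W/\lambda\rceil .$$
We will add $O(m+W/\lambda)$ links, as Theorem 1 requires.

## S1. Choosing the gates

### S1.A. Pairs of walkers

We identify a vector with the diagonal matrix it defines, and write $\preceq$ for the order on quadratic forms. A *grounded Laplacian* is a symmetric positive definite matrix with nonpositive off-diagonal entries and nonnegative row sums. Its inverse has nonnegative entries.

Given such a matrix $A$ and a positive vector $a$, the map $\mathbb AF=AFa+aFA$ is a grounded Laplacian on pairs of nodes. Define the symmetric matrices $F[\mu]=\mathbb A^{-1}\operatorname{diag}\mu$ and $\Gamma=\Gamma(A,a)$, where
$$(\Gamma\mu)_x=F[\mu]_{xx}+\mu_x/a_x .$$
Then
$$\mu^{\top}\Gamma\mu=\langle\operatorname{diag}\mu,\mathbb A^{-1}\operatorname{diag}\mu\rangle+\sum_x\mu_x^2/a_x. \tag{5}$$
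For $\mu\ge0$, the matrix $F=F[\mu]$ is nonnegative and
$$\sum_ya_yF_{xy}\le(A^{-1}\mu)_x,\qquad \sum_x\mu_x(A^{-1})_{xx}=2\sum_xa_xF_{xx},\qquad \mu_x\le2a_xA_{xx}F_{xx}. \tag{6}$$
These follow from $\mathbb AF=\operatorname{diag}\mu$. For the first, apply both sides to the vector $\mathbf 1$. For the second, multiply by $A^{-1}$ and take traces. For the third, read off the diagonal.

### S1.B. Fractional links

Let $\Delta$ be the Laplacian of the society and $d_x$ its degrees. In each group take a closed walk that traverses every link twice. It visits $x$ exactly $d_x$ times. Cut it into *segments* of $\lambda$ consecutive positions, the last possibly shorter. Let $\nu_x\le d_x$ be the number of segments that start at $x$, so that
$$2W/\lambda\le\sum_x\nu_x\le m+2W/\lambda .$$
The Cauchy–Schwarz inequality along each segment gives
$$\sum_xd_xf_x^2\le2\lambda^2f^{\top}(\Delta+\nu)f. \tag{7}$$

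**Lemma 1.** *There is a vector $0\le\kappa\le d/\lambda$ such that $A=\Delta+\nu+\kappa$ satisfies*
$$A^{-1}\preceq\lambda\,\Gamma(A,d),\qquad\sum_x\kappa_x(A^{-1})_{xx}\le4W/\lambda .$$

*Proof.* For $\kappa$ in the stated box, put $\Phi=\lambda F[\kappa]$, computed with this $A$ and $a=d$. By Brouwer's theorem, the map $\kappa_x\mapsto(d_x/\lambda)(1-\Phi_{xx})_+$ has a fixed point. At that point, $\Phi<1$ wherever $\mathbb A\Phi\ne0$, so the maximum principle gives $\Phi\le1$. Hence
$$\lambda\kappa_x=d_x(1-\Phi_{xx}).$$
The second claim now follows from (6). So does the bound $\sum_yd_y\Phi_{xy}\le\lambda$, because $\kappa\le A\mathbf 1$.

Given $f$, put $G_{xy}=\Phi_{xy}f_x$ and $\xi_x=(1-\Phi_{xx})f_x$, so that $f_x=G_{xx}+\xi_x$. Expanding with $2f_xf_{x'}=f_x^2+f_{x'}^2-(f_x-f_{x'})^2$ gives
$$\langle G,\mathbb AG\rangle=\lambda\sum_x\kappa_x\Phi_{xx}f_x^2+\sum_{\text{links }xx'}(f_x-f_{x'})^2\sum_yd_y\Phi_{xy}\Phi_{x'y}.$$
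The innermost sum is at most $\lambda$, and $d_x\xi_x^2=\lambda\kappa_x(1-\Phi_{xx})f_x^2$. Therefore
$$\langle G,\mathbb AG\rangle+\sum_xd_x\xi_x^2\le\lambda f^{\top}Af .$$
By (5) and Cauchy–Schwarz, $(\mu^{\top}f)^2\le\lambda(\mu^{\top}\Gamma\mu)(f^{\top}Af)$ for every $\mu$. Take $f=A^{-1}\mu$. ∎

### S1.C. Whole links

Apply (4) to $B=\kappa^{1/2}A^{-1/2}$ with $r=4W/\lambda$. Here $\|B\|\le1$, and $\|B\|_F^2\le r$ by Lemma 1. The vector $\omega=\nu+\Pi^2\kappa$ has $O(m+W/\lambda)$ nonzero entries, and
$$\tfrac12A\preceq\Delta+\omega\preceq\tfrac32A .$$
Put $n_x=\lceil\omega_x\rceil$. Testing the upper bound on coordinate vectors and on $\mathbf 1$ gives $\nu_x\le n_x\le4d_x$ and $\sum_xn_x\le C(m+W/\lambda)$.

**The conjoining.** Add a hub $o$. Join each member with $n_x\ge1$ to $o$ by one direct link and by $n_x-1$ paths of length two, each through its own new *relay* node. Attach a tail $o=v_0,v_1,\dots,v_L$. This uses $O(m+W/\lambda)$ new links, and
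$$k_o\ge2W/\lambda,\qquad N\le V\le CW .$$

Let $U$ be the set of members and relays. Define a grounded Laplacian $A'$ on $U$ by
$$f^{\top}A'f=f^{\top}\Delta f+\sum_{\text{members }x}\min(\omega_x,1)f_x^2+\sum_{\text{relays }z}\left[(f_z-f_{x(z)})^2+f_z^2\right],$$
where $x(z)$ is the member adjacent to $z$. This is the Laplacian grounded at the hub, with the weights of some direct links reduced.

Up to absolute constant factors, $A'$ is bounded above and below by $A\oplus\mathrm{Id}$, and $k$ by $d\oplus\mathbf 1$. The first inequality of Lemma 1 holds for this direct sum, block by block. By (5) and (7), for some $\lambda'=C\lambda$,
$$A'^{-1}\preceq\lambda'\,\Gamma(A',k),\qquad\sum_{x\in U}k_xf_x^2\le C\lambda^2f^{\top}A'f. \tag{8}$$

## S2. The hub

Let $\sigma_x$ indicate that $x$ disagrees with the hub.

**Lemma 2.** *From any state in which $v_0,\dots,v_L$ all cooperate, cooperators fix before the hub switches with probability at least*
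$$p_{\rm hub}=\exp(-C\lambda-C\delta\lambda^{5/2}).$$

*Proof.* By (8), $B=2\lambda'\Gamma(A',k)-A'^{-1}\succeq A'^{-1}$. Let $\mu$ minimize $\frac12\mu^{\top}B\mu-\mathbf 1^{\top}\mu$ over $\mu\ge0$. Then $B\mu\ge\mathbf 1$ entrywise, and $\mu^{\top}B\mu=\mathbf 1^{\top}\mu$. Put $w=A'^{-1}\mu\ge0$ and $F=F[\mu]$. The first relation and (6) give
$$1+w_x\le2\lambda'(F_{xx}+\mu_x/k_x)\le6\lambda'k_xF_{xx}. \tag{9}$$
The second gives $w^{\top}A'w\le\mathbf 1^{\top}A'w$, and hence $w^{\top}A'w\le\mathbf 1^{\top}A'\mathbf 1\le k_o$. By (8), $\sum_xk_xw_x\le C\lambda\sqrt{Wk_o}$.

Put $\theta=12\lambda'\eta$, which is at most 1 for small $\varepsilon$. With all sums over $U$, define
$$Y=\sum_xk_x\sigma_x+\theta\Big(2\sum_xk_xw_x\sigma_x-\sum_{x,y}k_xk_yF_{xy}\sigma_x\sigma_y\Big).$$
By (6), raising $\sigma_x$ from 0 to 1 raises $Y$ by $k_xg_x$, where $1\le g_x\le1+2\theta w_x$. Consequently
$$0\le Y/k_o\le C(\lambda+\delta\lambda^{5/2}).$$

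First suppose that each $x\in U$ switches at rate $D'_x/k_x$, where $D'_x=(2\sigma_x-1)(A'\sigma)_x$. Using $A'Fk+kFA'=\operatorname{diag}\mu$ and $\sigma_x^2=\sigma_x$, the drift of $Y$ is
$$-\mathbf 1^{\top}A'\sigma-\theta\mu^{\top}\sigma-\theta\sum_xk_xF_{xx}D'_x. \tag{10}$$

The true rates differ in two ways. Selection adds at most $\eta\sum_xg_xD'_x$, which the last term of (10) absorbs by (9). Restoring the reduced weights adds only switches toward the hub's strategy, and these contribute at most $-(1-\eta)\sum_x(D_x-D'_x)$.

Until the hub switches, the tail stays cooperative, so $\mathbf 1^{\top}A'\sigma+\sum_x(D_x-D'_x)=D_o$. Switches in $U$ therefore give $Y$ a drift of at most $-D_o/2$. The hub switches at rate at most $2D_o/k_o$. Since $e^u\ge1+u$, the process $e^{-4Y/k_o}$, set to zero once the hub switches, is a bounded submartingale. It converges to the indicator of the event in the lemma. ∎

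## S3. The tail

A *run* is a block of consecutive nodes of $v_0,\dots,v_L$ with the same strategy. Let $D_{\rm tail}$ count the discordant links of this path. In the pattern CCCDDD, the boundary defector and the boundary cooperator switch at the respective rates
$$\alpha=\frac{1+\delta(b/2-1)}{2+\delta(b/2-1)},\qquad\beta=\frac{1+\delta b/2}{2+\delta(3b/2-1)}.$$
As on a cycle [8], $\alpha-\beta=\delta(b-2)/4+O(\delta^2)\ge c\delta$.

### S3.A. Long runs

**Lemma 3.** *Let $h\ge6$, and suppose that $v_{a-h},\dots,v_{a+h}$ cooperate, where $3\le a-h$ and $a+h\le L-3$. The probability that defectors fix is at most*
$$\frac C{h^2}\,\mathbb E\int_0^\infty D_{\rm tail}\,dt .$$
*It is also at most $CW^2e^{-c\delta h}/p_{\rm hub}$.*

*Proof.* In each direction along the path, let $\ell$ be the distance from $v_a$ to the nearest defector, or $\infty$ if there is none. Put $X=\ell+\frac14$ if the next node beyond that defector cooperates, and $X=\ell$ otherwise. Let $\zeta$ be the first time that $\ell\le2$ in either direction. Defectors can fix only if $\zeta<\infty$.

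Suppose that $\zeta$ has not occurred and that the defector has at least two path nodes beyond it. Truncate upward jumps of $X$ at 2. Reading outward from that defector, there are three cases.

- For DDD, the drift of $X$ is at least $\alpha-\beta$.
- For DDC, $X$ jumps by $\frac54$, $\frac14$ and $-1$, each at rate $\frac12+O(\delta)$.
- For DC, $X$ jumps by at least $\frac74$ at rate 1, by $-\frac54$ at rate $\frac12+O(\delta)$, and by $-\frac14$ at rate at most 1.

In every case the drift is at least $c\delta$.

Let $\psi(y)=e^y-1-y$ for $y\ge0$ and $\psi(y)=0$ otherwise. Put $\phi=\psi(c_1\delta(h-X))$, which is initially zero. If $\ell>h$, then $\mathcal L\phi=0$. If $\ell\le h$, Taylor's theorem gives, for small $c_1$,
$$\mathcal L\phi\le-cc_1\delta^2\psi'+Cc_1^2\delta^2(\psi'+1)\le C\delta^2 .$$
Let $T$ be the expected time before $\zeta$ during which $D_{\rm tail}>0$. Adding the two directions,
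$$\mathbb P(\zeta<\infty)\,\psi(c_1\delta(h-3))\le C\delta^2T. \tag{11}$$
The first bound follows from $\psi(y)\ge y^2/2$.

For the second bound we estimate $T$, stopping everything at $\zeta$. By the drift bound, within expected time $CL/\delta$ no defector remains between $v_a$ and the last two nodes. With probability at least $c$, those two are then converted within unit time. So the whole outer side cooperates within expected time $CL/\delta$, and it remains cooperative.

The same argument applies to the inner side, except that the last two conversions have probability at least $c/k_o$. Lemma 2 then gives fixation with probability at least $p_{\rm hub}$. That attempt adds nothing to $T$, because $D_{\rm tail}=0$ while it lasts. Repeating after each failure gives $T\le CLk_o/(\delta p_{\rm hub})$. Insert this in (11), and use $\psi(y)\ge e^y/2$ for $y\ge2$. For smaller $y$ the bound is trivial. ∎

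### S3.B. A single cooperator

**Lemma 4.** *A single cooperator placed in the middle third of the tail produces a run of length at least $cL$, with indices in $[L/8,7L/8]$, with probability at least $c\delta$. Moreover, $\mathbb E\int_0^\infty D_{\rm tail}\,dt\ge cL$.*

*Proof.* On an infinite path, the descendants form one run. Its length is a birth–death chain with rates $1+O(\delta)$, equal to $2\alpha$ and $2\beta$ from length 3 onward. By the gambler's ruin formula, it reaches length $i$ with probability $u_i\asymp\delta+1/i$. From length $i$, it never returns with probability at least $c(\delta+1/i)$. So it spends expected time at most $C$ at each length, and it reaches $0$ or $j$ in expected time at most $Cj$.

By symmetry, the midpoint of the run is a martingale with bounded jumps and rates. By Doob's inequality, it moves by $L/8$ during this time with probability at most $Cj/L^2$. This is at most $u_j/2$ if $j=\lfloor c_2L\rfloor$ with $c_2$ small. Until such a displacement, the process agrees with the one on the tail. This proves the first claim.

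Up to the same stopping time, the squared length has drift at most $C(1+\delta j)$, and its final mean is at least $j^2u_j/2\ge cj(1+\delta j)$. This proves the second claim. ∎

### S3.C. Theorem 1 when $\delta L\ge K(\lambda+\log W)$

We have $\lambda^{5/2}\le\varepsilon L$. So for $h\ge cL$, with $K$ large and $\varepsilon$ small, the second bound of Lemma 3 is at most $e^{-c\delta L}$. A single defector, wherever it is placed, leaves such a run intact. Together with Lemma 4, this gives
$$\rho_{\rm D}\le e^{-c\delta L}<1/N,\qquad\rho_{\rm C}\ge c\delta L/N>1/N .$$
If $\delta=\bar\delta\ge(\log W/W)^{1/4}$, then $\delta L\ge\delta^2W\ge\sqrt W$. The present case then applies, and it yields the last statement of Theorem 1.

## S4. Very weak selection

Now let $\delta L<K(\lambda+\log W)$. We show that almost all discordance occurs in the pattern CCCDDD on the tail.

### S4.A. Meeting times

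Call $U\cup\{o\}$ the *body*, and put $V_0=\sum_{\rm body}k_x$. In this section, $q$, $\mathcal E$ and $t_{xy}$ refer to walkers that use only links of the body, at rates $1/k_x$.

**Lemma 5.** *All $t_{xy}$ are at most $\Lambda=C\lambda^2\log W$.*

*Proof.* Applying (8) to $f-f_o$ shows that the spectral gap is at least $c/\lambda^2$.

Fix an integer $1\le r\le\lambda$, and take a segment of length $\ell$. Each of its first $\min(r,\ell)$ positions $v$ satisfies $f_o^2\le2f_v^2+2r\mathcal E_{\rm seg}$. Here $\mathcal E_{\rm seg}$ sums the squared increments of $f$ along the segment preceded by $o$. Average over these positions, multiply by $\ell/\lambda$, and sum over segments. Each $x$ has at least $\nu_x$ disjoint paths of length at most two to $o$, so
$$\frac W\lambda f_o^2\le\frac1r\sum_xk_xf_x^2+2r\,\mathcal E(f).$$
Taking $f=q_{r^2}(o,\cdot)$ and using (2) gives $q_{r^2}(o,o)\le3\lambda/(Wr)$. Also $q_0(o,o)=1/k_o\le\lambda/W$.

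Thus $u(t)=V_0q_t(o,o)-1$ is at most $C\lambda/\sqrt{1+t}$ for $t\le\lambda^2$, and afterward it decays at rate $c/\lambda^2$. Two stationary walkers reach $(o,o)$ in mean time
$$\int_0^\infty\left[(1+u)^2-1\right]dt\le C\lambda^2\log W .$$
From any start, their joint law is at most twice the stationary law after time $C\lambda^2\log W$. ∎

### S4.B. Where discordance occurs

Fix the type of the mutant. Write $\langle g\rangle=\sum_x\mathbb E_x\int_0^\infty g\,dt$, where $x$ is the mutant's initial position. If $g$ vanishes at both absorbing states, then $\langle-\mathcal Lg\rangle$ is the sum of its $N$ initial values. We apply this identity in four steps. Put
$$I=\langle D\rangle,\qquad J=\langle r_o\rangle,\qquad I_0=\langle\sigma_{v_1}\rangle,\qquad\Theta=W+(\delta+\lambda^2/W)I .$$

*Switches of the hub.* The drift of $M(V-M)$ is $(V-2M)\mathcal LM-\sum_xk_x^2r_x$. Hence $k_o^2J\le V^2+2\eta VI$, and so $J\le C\lambda^2(1+\delta I/W)$.

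*The first link of the tail.* Let $R=\lceil W/\lambda^2\rceil\le L$ and $\Psi=\sum_{i=1}^R(1-i/R)\sigma_{v_i}$. Switches in the tail give $\Psi$ a drift of at most
$$-\tfrac12\sigma_{v_1}+\sigma_{v_R}/(2R)+\eta D .$$
A switch of the hub changes $\Psi$ by at most $R$, and the initial values sum to at most $2R$. Since $\sigma_{v_R}\le D$,
$$I_0\le2R(J+2)+(1/R+2\eta)I\le C\Theta .$$

*The body.* Let
$$Q=V_0^{-1}\sum_{x,y\in\rm body}k_xk_yt_{xy}s_x(1-s_y),\qquad M_0=\sum_{\rm body}k_xs_x .$$
Under neutral copying along body links, $s_x(1-s_y)$ with $x\ne y$ evolves by the generator of two walkers. That generator is reversible and sends $t_{xy}$ to $-1$ off the diagonal. So the drift of $Q$ under this dynamics is $-M_0(V_0-M_0)/V_0\le-D_{\rm body}/2$.

A switch at $x$ changes $Q$ by at most $k_x\Lambda$. By (1), the true drift is at most $-D_{\rm body}/2+C\Lambda(\delta D+\sigma_{v_1})$. The initial values sum to at most $\Lambda V_0$. Hence $\langle D_{\rm body}\rangle\le C\Lambda\Theta$.

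*Short runs.* Let $B_i$ count the maximal runs of length $i$. A maximal run of length one, other than $\{o\}$, switches at rate 1 and thereby lowers $D_{\rm tail}$. Only switches of the hub raise $D_{\rm tail}$, each by one. Hence $\langle B_1\rangle\le2L+J+I_0\le C\Theta$.

A run of length two shrinks to length one at rate at least $1/4$. A run of length one is altered at rate at most 3. So $\mathcal LB_1\ge B_2/4-3B_1$, and $\langle B_2\rangle\le12\langle B_1\rangle$.

Every discordant link lies in the body, borders a maximal run of length at most two, or is the middle of CCCDDD or its reverse. A link of the last kind contributes $2(\alpha-\beta)\ge c\delta$ to $\mathcal LM$. Therefore
$$\langle\mathcal LM\rangle\ge c\delta I-C\delta\Lambda\Theta. \tag{12}$$

### S4.C. Completion of the proof of Theorem 1

Suppose that $I\ge cL^2$. Using $\delta\le K\lambda(\lambda+\log W)/W$ and $\lambda^4\log W\le\varepsilon W$, we get
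$$\Lambda\Theta/I\le C\lambda^2(\delta+\lambda^2/W)\log W\le CK\varepsilon^{3/4}.$$
For small $\varepsilon$, (12) then gives $\langle\mathcal LM\rangle\ge c\delta L^2$.

For a cooperating mutant, Lemma 4 gives $I\ge cL^2$, and $\langle\mathcal LM\rangle=V(N\rho_{\rm C}-1)$. So $\rho_{\rm C}>1/N$, and its derivative at $\delta=0$ is positive. By (3), $0<b^*<b$.

For a defecting mutant, $\langle\mathcal LM\rangle=V(1-N\rho_{\rm D})$. The first bound of Lemma 3 gives $N\rho_{\rm D}\le CI/L^2$. If $N\rho_{\rm D}\ge1$, then $I\ge cL^2$, so $\langle\mathcal LM\rangle>0$, which is a contradiction. ∎

## S5. Lower bound at finite selection strength

We prove Theorem 2(a). Suppose there are $E\le\theta^2\delta n$ new links. Here $\theta$ is a small constant, chosen before $\delta_0$, and $c,C$ do not depend on it. Let $X$ count the cooperating members, so that $0\le M-dX\le2E$.

### S5.A. Small fluctuations

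The process $e^{-8\eta M}$ is a submartingale. Indeed, with $a=8\eta$, each discordant link contributes at least
$$(1-\eta)(a+a^2/2)-(1+\eta)a\ge0$$
to its relative drift. Jumps of $M$ are at most $d+E$. By optional stopping, from any mixed state, $M$ falls by $5d\theta n$ or reaches zero before exceeding its present value with probability at least
$$p_0=c\delta e^{-C\theta\delta n}.$$
On this event, $X$ falls by $4\theta n$ or cooperators die out, before $X$ rises by $\theta n$.

### S5.B. Large fluctuations

Let $P$ be the society's adjacency matrix divided by $d$, let $s$ be restricted to members, and let $D_{\rm old}$ count the discordant links of the society. We express the first-order calculation behind the $b/c>k$ rule [2,13] through the function
$$Z=X+\tfrac\delta2\,s^{\top}Bs,\qquad B=bP^2+(b-1)P .$$
Without new links, the payoffs are $(bP-1)s$. Since $(1-P^2)(bP-1)=(1-P)(B-1)$ and $B_{xx}=b/d$, expanding the switching rates gives
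$$\mathcal LX=\delta s^{\top}(1-P)(B-1)s+O(\delta^2D_{\rm old}),$$
$$\mathcal L(s^{\top}Bs)=-2s^{\top}B(1-P)s+2bD_{\rm old}/d^2+O(\delta D_{\rm old}).$$
Also $s^{\top}(1-P)s=D_{\rm old}/d$. The new links alter the rates of at most $2(d+1)E$ members, each by at most 1. So in the conjoining,
$$\mathcal LZ\le-\delta\frac{d-b}{d^2}D_{\rm old}+C\delta^2D_{\rm old}+CE .$$

The jumps of $Z$ are bounded and occur at total rate at most $C(D_{\rm old}+E)$. Expansion gives $D_{\rm old}\ge\frac\gamma2\operatorname{dist}(X,n\mathbb Z)$. Hence, for small $\theta$ and some $c_3>0$ independent of $\theta$, the process $e^{c_3\delta Z}$ is a supermartingale while $\operatorname{dist}(X,n\mathbb Z)\ge\theta n$. For small $\delta_0$ we also have $0\le Z-X\le\theta n/2$.

### S5.C. Fixation probabilities

From a mixed state with $X\le jn+2\theta n$, where $j\ge1$, the process reaches $X\le jn-2\theta n$ with probability at least $p_0$. By the supermartingale, it then reaches $X\le(j-1)n+2\theta n$ with probability at least $1/2$. From $X\le2\theta n$, cooperators die out with probability at least $p_0$. Thus $\rho_{\rm D}\ge(p_0/2)^{m+1}$.

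For a cooperating mutant, consider the successive rises of $X$ from $2\theta n$ to $3\theta n$. Before each rise, extinction has probability at least $p_0$. After each rise, $X$ reaches $n/2$ before returning to $2\theta n$ with probability at most $e^{-c_3\delta n/4}$. Thus $\rho_{\rm C}\le e^{-c_3\delta n/4}/p_0$.

It follows that $\rho_{\rm C}/\rho_{\rm D}\le e^{-c_3\delta n/4}(2/p_0)^{m+2}$. Since $\delta n\ge\sqrt n$, this is at most $e^{-c_3\delta n/8}$ for small $\theta$ and large $n$. ∎

## S6. Lower bound in the weak-selection limit

We prove Theorem 2(b). Suppose there are at most $E=\theta W^{3/4}$ new links, with $\theta$ a small constant. Let $S$ be the set of their endpoints. It contains every broker, and $\sum_{x\in S}k_x\le CE$. Walkers now move on the whole conjoining. Put
$$I=\sum_xk_xt_x,\qquad I_S=\sum_{x\in S}k_xt_x .$$
We prove that
$$I\ge cW^3/E^2,\qquad I_S\le C(E^2+EI/W). \tag{13}$$
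These give $I_S/I<1/b-1/d$ for small $\theta$ and large $n$. Now $p_x\le1/d$ outside $S$, and $p_x\le1$ everywhere. So $b\sum_xk_xt_xp_x<I$, and (3) is negative, as required.

### S6.A. The whole network

Start two independent walkers at the same uniformly chosen member. Let $\ell_z$ be the expected time in $[0,t]$ that both spend at $z$. The mean of $q_u(z,\cdot)$ over members is at most $1/n$. By expansion and (2),
$$\ell_z=\frac{k_z^2}n\int_0^t\sum_{\text{members }v}q_u(z,v)^2\,du\le\frac{k_z^2t}{n^2}+\frac{Ck_z}n .$$
The expected number of separations at $z$ is $2\ell_z$. The interval $[0,t]$ is covered by time spent together and by the excursions that follow separations. So for $t\ge1/2$,
$$t\le4\sum_z\ell_z\min(t_z,t)\le\frac{4t^2}{n^2}\sum_zk_z^2+\frac{CI}n .$$
Take $t=n^2/(8\sum_zk_z^2)$. Since $\sum_zk_z^2\le CE^2$, the first part of (13) follows.

### S6.B. A bound on every meeting time

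Let $T_x$ be the mean time for a walker from $x$ to reach a member. We claim that
$$t_{xy}\le3T_x+3T_y+\Omega,\qquad\text{where }\Omega=C(E+I/W). \tag{14}$$

Put $\pi=\sum_{x\in S}k_x/V$, which is at most $1/16$ for large $n$. Let $h$ solve
$$h_x-\frac1{k_x}\sum_{y\sim x}h_y=\mathbf 1_S(x)-\pi,\qquad\min h=0 .$$
The minimum is attained outside $S$, hence at a member. A difference $|h_v-h_{v'}|$ is at most $\sum_{x\in S}k_x$ times the effective resistance between $v$ and $v'$. For members, that resistance is at most $2/\gamma$ by expansion. So $h\le CE$ on members, and the maximum principle gives $h\le T+CE$ everywhere.

Let $\Xi(x,y)=t_{xy}-3h_x-3h_y$. Under two independent walkers, its drift is at least $-2$ everywhere, and it is positive if either walker is in $S$. Its maximum $\Xi^*$ is therefore attained at a pair of members. Starting there, $\mathbb E[\Xi^*-\Xi]\le2u$ at time $u$.

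Choose $u_0=CE$ so that $h\le u_0/8$ on members. Up to time $2u_0$, each walker spends expected time at most $u_0/8+2u_0\pi\le u_0/4$ in $S$. So at some time $u\in[u_0,2u_0]$, each lies outside $S$ with probability at least $1/2$.

For either starting point $x$, the function $q=q_u(x,\cdot)$ then has mean between $1/(2dn)$ and $1/n$ over members. By (2) and expansion,
$$u\,\mathcal E(q)\le q(x)\le1/n+\sqrt{\mathcal E(q)/\gamma}.$$
Hence $\mathcal E(q)\le C/(nu)+C/u^2=o(1/n)$. By expansion again, $q\ge1/(4dn)$ on at least half of the members. Thus at least $n^2/4$ pairs of members each have probability at least $1/(16n^2)$ at time $u$. Averaging over them gives
$$\Xi^*\le CE+\frac4{n^2}\sum_{\text{members }v,v'}t_{vv'} .$$

At $\delta=0$, tracing ancestors gives $2t_{vv'}=\langle(s_v-s_{v'})^2\rangle$, with the brackets of S4.B. Applying expansion to $s$ yields $\sum_{v,v'}t_{vv'}\le nI/\gamma$. This proves (14).

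### S6.C. Brokers and gates

Start two walkers at a broker $x$. After they separate, stop when they meet again or when one reaches a member. Let $Q_{xz}$ be the probability of stopping by a meeting at broker $z$. The sum of their values of $T$, plus twice the elapsed time, is a martingale until then. With (14), this gives
$$t_x\le6(T-QT)_x+\Omega,\qquad(T-QT)_x\ge0 .$$
Put $e_z=1-\sum_xQ_{zx}$. Reversibility gives $k_x^2Q_{xz}=k_z^2Q_{zx}$. Summing over brokers,
$$\sum_xk_x(T-QT)_x\le\sum_xk_x^2(T-QT)_x=\sum_zk_z^2e_zT_z. \tag{15}$$

Let $V_1\le2E$ be the total degree of the brokers. Let $\tilde q$ be the kernel of a walker killed on reaching a member, and put $g=\int_0^\infty\tilde q_u\,du$. Then
$$T_z=\sum_yg(z,y)k_y\le g(z,z)V_1 .$$
Two killed walkers from $x$ have exactly one last separation, so
$$1=2\sum_zk_z^2e_z\int_0^\infty\tilde q_u(x,z)^2\,du .$$
Multiplying by $k_x$ and summing gives $V_1=\sum_zk_z^2e_zg(z,z)$. So (15) is at most $V_1^2$, and the brokers contribute at most $6V_1^2+V_1\Omega$ to $I_S$.

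For a member $x\in S$, (14) gives $k_xt_x\le k_x(\frac12+\Omega)+3\sum_{y\sim x}T_y$. Summing the equation $k_yT_y-\sum_{z\sim y}T_z=k_y$ over brokers shows that the sum of $T_y$ over all member–broker links is $V_1$. Hence $I_S\le C(E^2+E\Omega)$, which is the second part of (13). ∎
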